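\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}

\title{How many events are needed to check coherence:
Upper and lower local-to-global bounds in Dempster-Shafer theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petturiti and Vantaggi proved that five notions of coherence for a belief
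assessment, based on consistency, bets and penalties, are equivalent. Their
operational criteria must hold exactly, and on finite subfamilies of every
size. We give a quantitative form of this theorem for subfamilies of bounded
size. The five notions define the same degree of incoherence. On a family of
breadth $d$ (for a finite algebra, the number of atoms), subfamilies of $k$
events determine this degree up to $O(\sqrt{d/k})$. Our main result is that
this rate is optimal on \emph{every} intersection-closed family of large
finite breadth, when $k$ is at most a fixed power of $d$: some assessment is
exactly coherent on any $k$ events, yet lies at uniform distance of order
$\min\{1,\sqrt{d/k}\}$ from the belief functions. For
$k\le\exp(d^{1/20})$ the lower bound loses only a factor $k^{O(1/\ln d)}$.
On these families the distance can approach $1/2$ as $k/d\to0$.

\medskip\noindent
\textbf{Keywords:} Coherence $\cdot$ Belief function $\cdot$ Betting scheme
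$\cdot$ Penalty criterion $\cdot$ Local consistency
\end{abstract}

\section{Introduction}
Coherence, in de~Finetti's sense \cite{definetti}, tells whether numbers
attached to an arbitrary family of events can be read as probabilities. It can
be expressed by the existence of an extension, by the absence of a sure loss in
a combination of bets, or by the absence of a rival assessment with a smaller
penalty in every outcome.

Jaffray \cite{jaffray} showed that bets lead to belief functions \cite{shafer}
under \emph{partially resolving uncertainty}, where the agent may learn only
that some event has occurred. Petturiti and Vantaggi \cite[Theorem~1]{pv}
proved in this setting that three consistency conditions, a betting condition
and a penalty condition are equivalent on any family of events. They later
treated conditional plausibilities \cite{pv-cond}, and scoring rules for belief
functions and lower probabilities are compared in \cite{cfh}.

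The operational conditions in \cite{pv} range over all finite subfamilies. The
theorem therefore gives no conclusion for an agent who can only be confronted
with $k$ events at a time, or whose sure losses are small but positive. For
probabilities on an algebra the first restriction is harmless, because three
events expose any failure of additivity. For belief functions no fixed number
of events suffices \cite{ch}, and one has to ask how much incoherence can go
undetected.

We answer this question in terms of the breadth $d$ of the family. The five
conditions give a single degree of incoherence, whose vanishing is the theorem
of \cite{pv}, and tests on $k$ events miss at most $O(\sqrt{d/k})$ of it. These
two facts follow from known duality and sampling methods. Our main contribution
is a converse for every family closed under intersections. It shows that, for
fixed $a$, large finite $d$ and $d^{-a}\le\varepsilon\le1/4$, exactly
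$\Theta(d/\varepsilon^2)$ events must be examined together to guarantee
distance at most $\varepsilon$ from a belief function. If such a family has
infinite breadth, no finite number of events guarantees any distance below
$1/2$. The difficulty is that the assessment we construct must give a value to
every event of the family and must pass every local test exactly.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:notions} introduces the
degrees of incoherence, states the main theorem and proves its first half.
Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:special} treats algebras and compares belief functions with
probabilities and necessities.

\section{Preliminaries}\label{sec:prel}
Let $\Omega$ be a non-empty set. For a non-empty family $\G$ of subsets of
$\Omega$, let $\A_\G$ be the algebra it generates and
$\U_\G=\A_\G\setminus\{\emptyset\}$. We write $[n]=\{1,\dots,n\}$.

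A \emph{belief function} on an algebra is a map $Bel$ into $[0,1]$ with
$Bel(\emptyset)=0$, $Bel(\Omega)=1$ and
\[
Bel\Big(\bigcup_{i=1}^nA_i\Big)\ge
\sum_{\emptyset\ne I\subseteq[n]}(-1)^{|I|+1}Bel\Big(\bigcap_{i\in I}A_i\Big)
\]
for all $n\ge2$ and all events $A_1,\dots,A_n$. For
$\emptyset\ne B\subseteq\Omega$ put $u_B(E)=\1[B\subseteq E]$. Finite mixtures
of the $u_B$ are belief functions. Conversely, for finite $\F$ every belief
function on $\A_\F$ is a mixture of the $u_B$, $B\in\U_\F$, with weights given
by its M\"obius inverse \cite{shafer}. For arbitrary $\G$, put
$\tilde A=\{B\in\U_\G:B\subseteq A\}$ and let $\mathfrak A_\G$ be the algebra
generated by these sets. By \cite[Theorem~A]{gs}, the belief functions on
$\A_\G$ are exactly the maps $A\mapsto\mu(\tilde A)$, with $\mu$ a finitely
additive probability on $\mathfrak A_\G$.

The \emph{breadth} of a family $\E$ is the supremum of the integers $d$ for
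which there are $A_1,\dots,A_d\in\E$ and $\omega_1,\dots,\omega_d\in\Omega$
with
\begin{equation}\label{eq:breadth}
\omega_i\in A_j\iff i\ne j.
\end{equation}
It is at most $|\Omega|$, and it can be finite when $\Omega$ and $\E$ are
infinite. We call $\E$ \emph{intersection-closed} if $E\cap E'\in\E$ for all
$E,E'\in\E$.

Besides the minimax theorem and Hoeffding's inequality, we use the following
bound \cite[Theorem~8.3.23]{vershynin}. Let $P$ be a probability on a finite
set, $P_k$ the empirical law of $k$ independent draws, and $\mathcal C$ a class
of subsets of Vapnik--Chervonenkis (VC) dimension at most $d$, where $d\ge1$.
Then, for an absolute constant $C_0$,
\begin{equation}\label{eq:vc}
\EE\max_{D\in\mathcal C}|P_k(D)-P(D)|\le C_0\sqrt{d/k}.
\end{equation}

\section{Notions of approximate and local coherence for belief functions}
\label{sec:notions}
Fix a non-empty family $\E$ and a \emph{belief assessment}
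$Bel:\E\to[0,1]$. It is \emph{coherent} on a non-empty $\G\subseteq\E$ if it
agrees on $\G$ with a belief function on $\A_\G$. We attach a number to each of
the five conditions of \cite{pv}. The first two measure the failure of global
consistency.

\begin{definition}
Let
\[
\Delta^{(1)}(\G)=\inf_{Bel'}\sup_{E\in\G}|Bel(E)-Bel'(E)|,\qquad
\Delta^{(2)}(\G)=\inf_{\mu}\sup_{E\in\G}|Bel(E)-\mu(\tilde E)|,
\]
where $Bel'$ ranges over belief functions on $\A_\G$ and $\mu$ over finitely
additive probabilities on $\mathfrak A_\G$.
\end{definition}

The third is the tolerance needed to solve a linear system on each finite
subfamily.

\begin{definition}
$\Delta^{(3)}(\G)$ is the least $\varepsilon\ge0$ such that, for every
$\F=\{E_1,\dots,E_n\}\subseteq\G$, some probability vector
$(x_B)_{B\in\U_\F}$ satisfies
$|\sum_Bx_Bu_B(E_i)-Bel(E_i)|\le\varepsilon$ for all $i$.
\end{definition}

The fourth is the largest sure loss per unit of total stake.

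\begin{definition}
$\Delta^{(4)}(\G)$ is the supremum of $-\max_{B\in\U_\F}G_\F(B)$, where
\[
G_\F(B)=\sum_{i=1}^n\lambda_i\big(u_B(E_i)-Bel(E_i)\big),
\]
over all $\F=\{E_1,\dots,E_n\}\subseteq\G$ and all stakes with
$\sum_i|\lambda_i|\le1$.
\end{definition}

The last one comes from the largest sure saving in average quadratic penalty.

\begin{definition}
$\Delta^{(5)}(\G)$ is the square root of the supremum of
\[
\min_{B\in\U_\F}\sum_{i=1}^n\pi_i
\Big[\big(u_B(E_i)-Bel(E_i)\big)^2-\big(u_B(E_i)-Bel^*(E_i)\big)^2\Big]
\]
over all $\F=\{E_1,\dots,E_n\}\subseteq\G$, probability vectors $\pi$ and
assessments $Bel^*:\F\to[0,1]$.
\end{definition}

We compare the global degree with the part that $k$ events can reveal.

\begin{definition}
For an integer $k\ge1$, put
\[
\Delta=\Delta^{(1)}(\E),\qquad
\Delta_k=\sup\{\Delta^{(1)}(\F):\F\subseteq\E,\ 1\le|\F|\le k\}.
\]
\end{definition}

For probabilities, normalized sure losses were studied in \cite{ssk}, and their
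duality with distances in \cite{dbf}. Statement \textit{(i)} below adapts this
duality. Dragonevskiy \cite[Theorem~5]{drag} applies it to books on $k$
propositions and obtains an increasing hierarchy, without an estimate of the
gap between its levels. The sampling argument for \textit{(ii)} is that of
Alth\"ofer \cite{althofer} and Lipton and Young \cite{ly}.

Two earlier works are closest to statements \textit{(iii)} and \textit{(iv)}.
Dey, Molinaro and Wang \cite{dmw} bound the Euclidean error made by describing
a polytope with sparse inequalities. Their lower bounds concern random $0/1$
polytopes and random packing problems, whereas here the family of events is
prescribed. Chakrabarty and Huang \cite{ch} show that a certificate that a set
function is not a coverage function (an unnormalized plausibility function) may
need exponentially many sets. Their examples are far from coverage functions in
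the fraction of negative M\"obius coefficients, not in their normalized values.
To our knowledge, \textit{(iii)} and \textit{(iv)} are new, even for power
sets.

\begin{theorem}\label{th:main}
There are absolute constants $c,C,d_0>0$ with the following properties. Let
$\E$ be a non-empty family of breadth $d\le\infty$, and let $k\ge1$. For every
belief assessment on $\E$:
\begin{description}
\item[\it (i)] $\Delta^{(1)}(\G)=\dots=\Delta^{(5)}(\G)$ for every non-empty
$\G\subseteq\E$, and the infima defining $\Delta^{(1)}$ and $\Delta^{(2)}$ are
attained;
\item[\it (ii)] $\Delta_k\le\Delta\le\Delta_k+C\sqrt{d/k}$.
\end{description}
If $\E$ is intersection-closed, then:
\begin{description}
\item[\it (iii)] for each $\varepsilon>0$ there is $c_\varepsilon>0$, depending
only on $\varepsilon$, such that if $k\le c_\varepsilon d$, some assessment on
$\E$ has $\Delta_k=0$ and $\Delta\ge\frac12-\varepsilon$;
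\item[\it (iv)] if $d_0\le d<\infty$ and $k\le\exp(d^{1/20})$, some assessment
on $\E$ has $\Delta_k=0$ and
\[
\Delta\ge c\,k^{-C/\ln d}\min\{1,\sqrt{d/k}\}.
\]
\end{description}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
\textit{(i)} For $\F=\{E_1,\dots,E_n\}$ let $\mathbf b=(Bel(E_i))_i$ and
$\mathbf u_B=(u_B(E_i))_i$. Let $K_\F$ be the convex hull of the
$\mathbf u_B$, $B\in\U_\F$, and put
$\varepsilon_\F=\min_{\mathbf u\in K_\F}\|\mathbf b-\mathbf u\|_\infty$. By
definition $\Delta^{(3)}(\G)=\sup_\F\varepsilon_\F$, the supremum being over
finite $\F\subseteq\G$.

The equality $\Delta^{(1)}=\Delta^{(2)}$ follows from \cite[Theorem~A]{gs}, and
restriction gives $\Delta^{(1)}\ge\Delta^{(3)}$. For each finite
$\F\subseteq\G$, consider the maps $\A_\G\to[0,1]$ whose restriction to $\A_\F$
is a belief function within $\Delta^{(3)}(\G)$ of $Bel$ on $\F$. They form
non-empty closed subsets of the compact space $[0,1]^{\A_\G}$, which decrease
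as $\F$ grows. A common point is a belief function on $\A_\G$. Hence
$\Delta^{(1)}=\Delta^{(3)}$ and the infima are attained.

By the minimax theorem,
\begin{equation}\label{eq:dual}
\varepsilon_\F=\max_{\|\lambda\|_1\le1}\ \min_{B\in\U_\F}
\lambda\cdot(\mathbf b-\mathbf u_B),
\end{equation}
so $\Delta^{(4)}=\Delta^{(3)}$.

Finally, let $\|\mathbf x\|_\pi^2=\sum_i\pi_ix_i^2$ and let $\mathbf u^*$
minimize $\|\mathbf u-\mathbf b\|_\pi$ on $K_\F$. For any rival $\mathbf b^*$,
the saving $\|\mathbf u-\mathbf b\|_\pi^2-\|\mathbf u-\mathbf b^*\|_\pi^2$ is
affine in $\mathbf u$. Its minimum over the $\mathbf u_B$ is thus at most its
value at $\mathbf u^*$, which is at most $\|\mathbf u^*-\mathbf b\|_\pi^2$. The
rival $\mathbf b^*=\mathbf u^*$ attains this bound, because
$\langle\mathbf u_B-\mathbf u^*,\mathbf u^*-\mathbf b\rangle_\pi\ge0$. So the
largest sure saving for the weights $\pi$ is
\begin{equation}\label{eq:saving}
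\min_{\mathbf u\in K_\F}\|\mathbf u-\mathbf b\|_\pi^2 .
\end{equation}
By the minimax theorem its maximum over $\pi$ is $\varepsilon_\F^2$. Hence
$\Delta^{(5)}=\Delta^{(3)}$.

\textit{(ii)} The first inequality is clear. If $d=0$ then $\E=\{\Omega\}$ and
$\Delta=\Delta_k$, so assume $1\le d<\infty$. Take a finite $\F$ with
$\varepsilon_\F>0$ and an optimal $\lambda$ in \eqref{eq:dual}; then
$\|\lambda\|_1=1$. Draw $i_1,\dots,i_k$ independently with probabilities
$|\lambda_i|$, and stake $\operatorname{sign}(\lambda_{i_j})/k$ on $E_{i_j}$.
The resulting stake vector $\widehat\lambda$ has mean $\lambda$, norm
$\|\widehat\lambda\|_1\le1$, and at most $k$ non-zero entries. By \textit{(i)},
\[
-\Delta_k\le\EE\max_B\widehat\lambda\cdot(\mathbf u_B-\mathbf b)
\le-\varepsilon_\F+\EE\max_B(\widehat\lambda-\lambda)\cdot\mathbf u_B .
\]
The sets $\{i:B\subseteq E_i\}$ form a class of VC dimension at most $d$.
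Indeed, if $I$ is shattered, then for each $i\in I$ some $B$ is contained in
all $E_j$, $j\in I\setminus\{i\}$, but not in $E_i$. Points
$\omega_i\in B\setminus E_i$ then satisfy \eqref{eq:breadth}. Applying
\eqref{eq:vc} separately to the indices with $\lambda_i>0$ and with
$\lambda_i<0$, we bound the last expectation by $2C_0\sqrt{d/k}$. Now take the
supremum over $\F$.
\end{proof}

Theorem~1 of \cite{pv} is the case $\Delta=0$ of \textit{(i)}. Its penalty
condition uses equal weights, for which \eqref{eq:saving} vanishes exactly when
$\varepsilon_\F=0$. In \textit{(iv)}, the factor $k^{-C/\ln d}$ is at least
$\e^{-Ca}$ when $k\le d^a$, so the two bounds then match.

\begin{corollary}\label{cor:theta}
Fix $a>0$. Let $\E$ be intersection-closed, with finite breadth $d$ large
enough in terms of $a$, and let $d^{-a}\le\varepsilon\le1/4$. The least $k$
such that $\Delta_k=0$ implies $\Delta\le\varepsilon$ for all assessments on
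$\E$ is $\Theta(d/\varepsilon^2)$, with constants depending only on $a$.
\end{corollary}
\begin{proof}
The upper bound follows from \textit{(ii)}. Put
$c'=\min\{1,c\,\e^{-C(2a+1)}\}$. If $\varepsilon<c'/2$, then
$k=\lfloor c'^2d/(4\varepsilon^2)\rfloor$ lies between $d$ and $d^{2a+1}$, and
\textit{(iv)} gives $\Delta_k=0$ with $\Delta\ge2\varepsilon$. If
$\varepsilon\ge c'/2$, then $d/\varepsilon^2$ has order $d$, and \textit{(iii)}
gives $\Delta_k=0$ with $\Delta\ge3/8$ for $k=\lfloor c_{1/8}d\rfloor$.
\end{proof}

\section{Locally coherent assessments that are far from coherent}
\label{sec:lower}

\subsection{Reduction to random sets}
Let $V$ be a finite set and $f$ a real function on its subsets with
$f(\emptyset)=1$. Call $f$ \emph{$k$-realizable} if, for any
$S_1,\dots,S_k\subseteq V$, there is a random set $X\subseteq V$ with
$\PP(S_i\subseteq X)=f(S_i)$ for all $i$. Such an $f$ takes values in $[0,1]$.
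Every real function of $X\subseteq V$ is uniquely a \emph{polynomial}
$Q(X)=\sum_S\lambda_S\1[S\subseteq X]$. We put
\[
f[Q]=\sum_S\lambda_Sf(S),\qquad\|Q\|=\sum_S|\lambda_S|.
\]

\begin{lemma}\label{lem:transfer}
Let $\E$ be intersection-closed with breadth greater than $|V|$, let $f$ be
$k$-realizable, and let $Q\neq0$. Then some assessment on $\E$ has $\Delta_k=0$
and $\Delta\ge(f[Q]-\max Q)/\|Q\|$.
\end{lemma}
\begin{proof}
Choose $A_i,\omega_i$ as in \eqref{eq:breadth}, indexed by $V$ and one more
index $0$. Define
\[
S_E=\{i\in V:\omega_i\notin E\},\qquad Bel(E)=\1[\omega_0\in E]\,f(S_E).
\]
Given $k$ events, let $X$ realize $f$ on their sets $S_E$. The non-empty random
set $B=\{\omega_0\}\cup\{\omega_i:i\in V\setminus X\}$ satisfies
$\PP(B\subseteq E)=Bel(E)$ on these events. Hence $\Delta_k=0$.

Let $Bel'$ be a belief function at distance $\Delta$ from $Bel$. Draw $B$ from
the M\"obius inverse of its restriction to the algebra generated by the $A_i$,
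and set $X=\{i\in V:B\subseteq A_i\}$. For non-empty $S\subseteq V$, the event
$E=\bigcap_{i\in S}A_i$ belongs to $\E$, with $Bel(E)=f(S)$ and
$Bel'(E)=\PP(S\subseteq X)$. Therefore $f[Q]-\EE Q(X)\le\|Q\|\Delta$.
\end{proof}

Both constructions use a standard expansion estimate.

\begin{lemma}\label{lem:expand}
Let $n,N,r$ be positive integers, and let $\theta>1$ and $L\ge1$ satisfy
\[
\e r^2L\le n,\qquad\frac{\e N}{L}\Big(\frac{\e r^2L}{n}\Big)^\theta\le\frac13 .
\]
Fill an $N\times r$ array with independent uniform elements of $[n]$. With
probability greater than $1/2$, in any $j\le L$ rows at most $2\theta j$
positions carry a value that occurs more than once in those rows.
\end{lemma}
\begin{proof}
Reveal the entries of $j$ given rows in order. Each repeats an earlier value
with conditional probability at most $rj/n$. With $h=\lceil\theta j\rceil$, the
probability that some $j$ rows contain at least $h$ repeats is at most
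\[
\binom Nj\binom{rj}h\Big(\frac{rj}n\Big)^h
\le\Big[\frac{\e N}j\Big(\frac{\e r^2j}n\Big)^\theta\Big]^j\le3^{-j}.
\]
Sum over $1\le j\le L$. The positions carrying a non-unique value number at
most twice the repeats.
\end{proof}

\subsection{Distance close to one half}
We prove Theorem~\ref{th:main}\textit{(iii)}. The set system of Step~1 is of
the kind used by Bhaskara et al.\ \cite{bcgvz}, and the local distributions of
Step~2 follow Schoenebeck \cite{schoenebeck} and Tulsiani \cite{tulsiani}. They
only describe small sets. Steps~3 and~4 pass to a function on all sets that is
exactly $k$-realizable.

\begin{proof}[Proof of (iii)]
It suffices to obtain $\Delta\ge(1-5\varepsilon)/2$ for $0<\varepsilon<1/5$.
Choose a prime $q\ge1/\varepsilon$ with
$q^2(1-\varepsilon)^q\le\varepsilon/2$, and put
\[
A=\lceil4q/\varepsilon^2\rceil,\qquad n=\lfloor(d-1)/(Aq^2)\rfloor,\qquad N=An.
\]
If $d=\infty$, take $n$ as large as we please. By choosing $c_\varepsilon$
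small, we may assume that $n$ is large and $k/n$ is small in terms of
$\varepsilon$. For a small $\gamma=\gamma(\varepsilon)>0$,
Lemma~\ref{lem:expand} applies with $r=q$, $\theta=5/4$ and $L=\gamma n$.

\emph{Step 1: the polynomial.}
For $j\in[N]$ and $t$ in the field $\FF_q$, draw $a(j,t)\in[n]$ and
$b(j,t)\in\FF_q$ independently and uniformly. Let $V=[N]\times\FF_q^2$, so that
$|V|<d$. The \emph{trace} of $(j,\alpha,\beta)\in V$ is the set of pairs
\[
\big(a(j,t),\ b(j,t)+\alpha+\beta t\big),\qquad t\in\FF_q.
\]
Let $C_j=\{j\}\times\FF_q^2$, and let $D_{v,l}$ consist of the elements of $V$
whose trace contains $(v,l)$.

Fix $\Lambda\subseteq[n]\times\FF_q$ with $|\Lambda|\le(1-\varepsilon)nq$. The
probability that some element of $C_j$ has its trace inside $\Lambda$ is at
most $q^2(1-\varepsilon)^q\le\varepsilon/2$. By Hoeffding's inequality, this
happens for more than $\varepsilon N$ rows $j$ with probability at most
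$\e^{-\varepsilon^2N/2}\le\e^{-2qn}$. There are at most $2^{qn}$ sets
$\Lambda$. We can therefore fix $a,b$ so that this occurs for no such
$\Lambda$, and so that the array $a$ satisfies the conclusion of
Lemma~\ref{lem:expand}. Put
\[
Q(X)=\frac1{nq}\sum_{v,l}\1[D_{v,l}\subseteq X]-\frac1N\sum_j\1[C_j\subseteq X].
\]
Then $\|Q\|\le2$. Given $X$, let $\Lambda$ be the union of the traces of the
elements outside $X$. The first average equals $1-|\Lambda|/(nq)$. Either it is
less than $\varepsilon$, or, by the choice of $a,b$, the second average is at
least $1-\varepsilon$. Thus $\max Q\le\varepsilon$.

\emph{Step 2: local distributions.}
Consider arrays $z\in\FF_q^{[N]\times\FF_q}$ with
$\sum_tz(j,t)=\sum_ttz(j,t)=0$ in every row, and let $|z|$ be the number of
non-zero rows. To $z$ attach the equation in $y\in\FF_q^n$
\[
\sum_{j,t}z(j,t)\,y_{a(j,t)}=\sum_{j,t}z(j,t)\,b(j,t).
\]
A non-zero row has at least three non-zero entries. If $|z|\le L$, expansion
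shows that the left side involves at least $3|z|-\frac52|z|=|z|/2$ variables.

For $T\subseteq[n]$ with $|T|\le L/4$, let $\LL_T$ consist of the $z$ with
$|z|\le L/2$ whose equation involves only variables in $T$. This is a vector
space: a sum of two members has at most $L$ non-zero rows, hence at most
$2|T|\le L/2$. Only $z=0$ in $\LL_T$ has a zero left side, so its equations are
consistent. Let $P_T$ be the uniform law on their solutions in $\FF_q^T$. For
$T'\subseteq T$, the equations in the variables $T'$ that hold on all these
solutions are exactly those of $\LL_{T'}$. Hence $P_{T'}$ is the marginal of
$P_T$.

Put $L_0=L/(4q)$. For $W\subseteq V$ with $|W|\le L_0$, let $T$ consist of all
values $a(j,t)$ in the rows $j$ that occur in $W$. Draw $y$ from $P_T$, and let
$\nu_W$ be the law of
\[
X=\{(j,\alpha,\beta)\in W:\ y_{a(j,t)}\ne b(j,t)+\alpha+\beta t
\text{ for some }t\}.
\]
For $S\subseteq W$, the number $g(S)=\nu_W(S\subseteq X)$ does not depend on
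$W$. Set $g(S)=0$ when $|S|>L_0$.

The equations supported on row $j$ force $t\mapsto y_{a(j,t)}-b(j,t)$ to be
affine, so $g(C_j)=0$. Also, $g(D_{v,l})\ge1-P_{\{v\}}(y_v=l)$ whenever
$|D_{v,l}|\le L_0$.

\emph{Step 3: the function $f$.}
Put $\rho=1-\varepsilon/(Aq^2)$, $p=\sqrt\rho$, and
\[
f(S)=(1-\varepsilon)\rho^{|S|}g(S)+\varepsilon p^{|S|}.
\]
For $D=D_{v,l}$ we have
\[
\rho^{|D|}g(D)\ge1-P_{\{v\}}(y_v=l)-(1-\rho)|D|.
\]
This also holds if $|D|>L_0$, since $(1-\rho)L_0\ge1$ for large $n$. The
average size of the $D_{v,l}$ is at most $Aq^2$, so the right side averages to
at least $1-2\varepsilon$. Hence
$f[Q]\ge(1-\varepsilon)(1-2\varepsilon)-\varepsilon\ge1-4\varepsilon$.

\emph{Step 4: realizability.}
Given $S_1,\dots,S_k$, write $S_I=\bigcup_{i\in I}S_i$. Let $\xi$ contain each
element of $V$ independently with probability $\rho$, and let $W$ be the union
of the $S_i$ contained in $\xi$. A union bound over $I\subseteq[k]$ gives
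\[
\PP(|W|>L_0)\le\eta:=2^k\rho^{L_0}.
\]
When $|W|\le L_0$, draw $X$ from $\nu_W$, and discard the other outcomes. This
defines a measure $\nu$ of mass at most $1$, with
$\nu(S_I\subseteq X)=g(S_I)\PP(S_I\subseteq\xi,\ |W|\le L_0)$. Consequently
\begin{equation}\label{eq:err1}
0\le\rho^{|S_I|}g(S_I)-\nu(S_I\subseteq X)
\le\min\{\rho^{|S_I|},\eta\}\le p^{|S_I|}\sqrt\eta .
\end{equation}
Define
\[
m(I)=\sum_{I\subseteq I'\subseteq[k]}(-1)^{|I'\setminus I|}f(S_{I'}).
\]
If $S_i\subseteq S_I$ for some $i\notin I$, the terms cancel in pairs and
$m(I)=0$. Suppose there is no such $i$. For any measure on sets $X$, the
corresponding alternating sum is the mass of the event
$\{i:S_i\subseteq X\}=I$. For $\nu$ this is non-negative. For the product law
with parameter $p$ it is at least $p^{|S_I|}(1-p)^k$, as one sees by including
$S_I$ and excluding one point of each $S_i\setminus S_I$, $i\notin I$. By
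\eqref{eq:err1},
\[
m(I)\ge p^{|S_I|}\big(\varepsilon(1-p)^k-2^{3k/2}p^{L_0}\big)\ge0,
\]
since $L_0=\gamma n/(4q)$ and $k/n$ is small.

M\"obius inversion gives $\sum_{I\supseteq J}m(I)=f(S_J)$, and in particular
the $m(I)$ sum to $1$. If $m(I)>0$, then $S_i\subseteq S_I$ holds exactly for
$i\in I$. So the random set equal to $S_I$ with probability $m(I)$ realizes $f$
on $S_1,\dots,S_k$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{The square-root rate}
When $k$ is much larger than $d$, the factors exponential in $k$ in Step~4 are
too costly. We replace that argument with the following lemma. It is a variant
of the reverse Bonami--Beckner inequalities for sparse functions of Lovett and
Zhang \cite{lz} and De, Saks and Tang \cite{dst}. The proof uses their ideas of
filtering out distant terms and applying M\"obius inversion. From now on
$\EE_0$ is expectation for a uniformly random $X\subseteq V$.

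\begin{lemma}\label{lem:coef}
If $Q=\sum_S\lambda_S\1[S\subseteq X]$ has at most $s$ non-zero coefficients,
then $|\lambda_S|\le4s^22^{|S|}\,\EE_0|Q|$ for every $S$.
\end{lemma}
\begin{proof}
Put
\[
\partial_TQ(X)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}Q((X\setminus T)\cup U)
=\sum_{S\supseteq T}\lambda_S\1[S\setminus T\subseteq X].
\]
This polynomial has at most $s$ terms and constant term $\lambda_T$. It does
not depend on $X\cap T$, and $\EE_0|\partial_TQ|\le2^{|T|}\EE_0|Q|$. So it
suffices to prove the bound for $S=\emptyset$.

Among the sets with $\lambda_S\ne0$, call $S$ large if $2^{|S|}\ge2s$, and
small otherwise. Let $\mathcal D$ consist of all subsets of small sets, so that
$|\mathcal D|\le2s^2$. With probability at least $1/2$, no large set is
contained in $X$. In that case
\[
\sum_{T\in\mathcal D}(-1)^{|T|}\1[T\subseteq X]\,\partial_TQ(X)
=\sum_{S\subseteq X}\lambda_S\sum_{T\subseteq S}(-1)^{|T|}=\lambda_\emptyset .
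\]
Each term on the left has mean absolute value at most $\EE_0|Q|$. Hence
$|\lambda_\emptyset|/2\le2s^2\EE_0|Q|$.
\end{proof}

The construction prescribes biases of size about $\sqrt{d/k}$ for more parities
than any random set can accommodate. After a random restriction, any $k$ values
essentially depend on only $2k$ of the biases, and these can be realized with a
very small error. Lemma~\ref{lem:coef} then removes the error.

\begin{proof}[Proof of (iv)]
Throughout, $d$ is large and the constants in $O(\cdot)$ are absolute. Put
$n=\lfloor(d-1)/2\rfloor$. We may assume $k\ge n$, since the case $k=n$ gives a
constant lower bound for all smaller $k$.

\emph{Step 1: parameters.}
Set
\begin{gather*}
\theta=\Big\lceil8+\frac{4\ln k}{\ln n}\Big\rceil,\quad r=2\theta+1,\quad
H=9^{2r},\quad A=(40H)^2,\quad
\gamma=\big(3\e A(\e r^2)^\theta\big)^{-1/(\theta-1)},\\
t=An,\quad M=\Big\lceil\frac{128Ak}{\gamma^2n}\Big\rceil,\quad N=tM,\quad
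\delta=M^{-1/2},\quad L=n^{1/3},\quad R=\lfloor n^{1/10}\rfloor .
\end{gather*}
Then $1/\gamma=O(r^4)$, $M\le\e^{O(r)}k/n$ and $N\le\e^{O(r)}k$. Since
$\ln k\le d^{1/20}$, we have $r\le n^{1/10}$ and
\begin{equation}\label{eq:param}
16R\le2R^2\le L,\quad4R\le\gamma n,\quad R\le k,\quad
2^{-R}\le\delta/120,\quad24(k+1)^3\le2^{R/2}.
\end{equation}

By the definition of $\gamma$, Lemma~\ref{lem:expand} applies to $t$ rows with
threshold $\gamma n$. It also applies to $N$ rows with threshold $L$, because
$\e r^2L/n\le n^{-1/3}$ and $\e Nn^{-\theta/3}\le kn^{-\theta/4}\le n^{-2}$.

Let $V=Y\cup Z$, where $Y,Z$ are disjoint sets of size $n$, and take the
entries of the two arrays in $Y$ and in $Z$ respectively. Replace each row by
the set of values that occur in it an odd number of times. We obtain sets
$v_\ell\subseteq Y$, $\ell\in[t]$, and $w_j\subseteq Z$, $j\in[N]$, of size at
most $r$. Write $v_I$ and $w_J$ for their symmetric differences over index sets
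$I$ and $J$. As $r-2\theta=1$,
\begin{equation}\label{eq:exp}
|v_I|\ge|I|\ \text{ if }|I|\le\gamma n,\qquad|w_J|\ge|J|\ \text{ if }|J|\le L.
\end{equation}
Call $I\subseteq[t]$ \emph{short} if $|I|\le\gamma n/2$, and $J\subseteq[N]$
\emph{short} if $|J|\le L/2$. By \eqref{eq:exp}, for each $T\subseteq V$ there
is at most one short $I$ with $v_I=T\cap Y$, and it satisfies $|I|\le|T|$.
Likewise there is at most one short $J$ with $w_J=T\cap Z$. Denote it by
$J(T)$, and put $J(T)=\emptyset$ if there is none.

Let $\chi_T(X)=\prod_{i\in T}(2\cdot\1[i\in X]-1)$, so that
$\1[S\subseteq X]=2^{-|S|}\sum_{T\subseteq S}\chi_T(X)$. By \eqref{eq:exp},
under the uniform law any set of at most $L$ of the $\chi_{w_j}$ consists of
independent fair signs.

\emph{Step 2: the polynomial and the function $f$.}
Partition $[N]$ into blocks $P_1,\dots,P_t$ of size $M$. For $j\in P_\ell$ put
$T_j=v_\ell\cup w_j$. For signs $\sigma\in\{-1,1\}^N$ let
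\[
Q(X)=\frac1N\sum_j\sigma_j\prod_{i\in T_j}\big(8\cdot\1[i\in X]-1\big).
\]
Then $\|Q\|\le H$, and each product is at most $H$ in absolute value. For
random signs and fixed $X$, Hoeffding's inequality gives
\[
\PP(|Q(X)|>\delta/20)\le2\exp\big(-N\delta^2/(800H^2)\big)=2\e^{-2n}.
\]
There are $4^n$ sets $X$, so we can fix $\sigma$ with $|Q|\le\delta/20$
everywhere.

Put $h_\ell=\sin\big(\delta\sum_{j\in P_\ell}\sigma_j\chi_{w_j}\big)$ and
\[
\widehat g(T)=
\begin{cases}
\EE_0\big[\chi_{T\cap Z}\prod_{\ell\in I}h_\ell\big]
&\text{if }T\cap Y=v_I\text{ with }I\text{ short},\\
0&\text{if there is no such }I.
\end{cases}
\]
Define
\[
g(S)=2^{-|S|}\sum_{T\subseteq S}\widehat g(T),\qquad
f(S)=\tfrac12\big(4^{-|S|}g(S)+2^{-|S|}\big).
\]
Note that $|g|\le1$ and $f(\emptyset)=1$.

\emph{Step 3: $\widehat g(T)$ essentially depends only on the signs in $J(T)$.}
For $J\subseteq[N]$ let
\[
h_\ell^J=(\cos\delta)^{|P_\ell\setminus J|}
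\sin\Big(\delta\sum_{j\in P_\ell\cap J}\sigma_j\chi_{w_j}\Big).
\]
This is the average of $h_\ell$ when the signs outside $J$ are replaced by
independent fair signs. We claim that if $|T|\le R$, $T\cap Y=v_I$ with $I$
short, and $J\supseteq J(T)$, then
\begin{equation}\label{eq:local}
\Big|\widehat g(T)-\EE_0\Big[\chi_{T\cap Z}\prod_{\ell\in I}h_\ell^J\Big]\Big|
\le2\cdot2^{-R}.
\end{equation}

The product $\prod_{\ell\in I}h_\ell$ is an average of unimodular multiples of
$\exp(\mathrm iG)$, where
\[
G=\delta\sum_{\ell\in I}\tau_\ell\sum_{j\in P_\ell}\sigma_j\chi_{w_j},
\qquad\tau\in\{-1,1\}^I,
\]
and the multiples do not depend on $\sigma$. The squared coefficients of $G$
sum to $|I|\le R$. Its moment of order $8R\le L$ is that of a sum of
independent signs, so it is at most the Gaussian moment $(8R-1)!!\,R^{4R}$.
Hence, for any choice of signs, replacing $\exp(\mathrm iG)$ by its Taylor
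polynomial of degree $8R-1$ causes a mean absolute error of at most
\[
\frac{\EE_0G^{8R}}{(8R)!}\le\frac{(R/2)^{4R}}{(4R)!}\le(\e/8)^{4R}\le2^{-R}.
\]
Expand $\EE_0[\chi_{T\cap Z}G^s]$ for $s<8R$. A tuple of indices contributes
only if the set $J'$ of indices occurring an odd number of times has
$w_{J'}=T\cap Z$. Since $J'$ is short, $J'=J(T)$. The contribution of the
Taylor polynomial thus depends on $\sigma$ only through the signs in $J(T)$.
Changing the other signs alters $\widehat g(T)$ by at most $2\cdot2^{-R}$.
Averaging over the signs outside $J$, and using that the blocks are disjoint,
proves \eqref{eq:local}.

Apply \eqref{eq:local} with $T=T_j$ and $J=\{j\}$. Since
$\sin\delta\ge5\delta/6$ and $(\cos\delta)^{M-1}\ge1/2$,
\[
\sigma_j\widehat g(T_j)\ge(\cos\delta)^{M-1}\sin\delta-2\cdot2^{-R}
\ge2\delta/5 .
\]
M\"obius inversion gives
$\sum_{S\subseteq T}(-1)^{|T\setminus S|}2^{|S|}g(S)=\widehat g(T)$, and so
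$f[Q]=\frac1{2N}\sum_j\sigma_j\widehat g(T_j)+\frac12\EE_0Q$. Therefore
\begin{equation}\label{eq:gap}
f[Q]-\max Q\ge\frac\delta5-\frac\delta{40}-\frac\delta{20}=\frac\delta8 .
\end{equation}

\emph{Step 4: any $2k$ signs can be approximately realized.}
For $|J|\le2k$ define a law $\nu_J$ of $X$ as follows. Draw $X\cap Z$
uniformly. Given this set, let independently
$s_\ell=\operatorname{sign}(h_\ell^J)$ with probability $|h_\ell^J|$, and
$s_\ell=0$ otherwise. Put $I_0=\{\ell:s_\ell\ne0\}$. If $I_0$ is short, draw
$X\cap Y$ uniformly subject to $\chi_{v_\ell}=s_\ell$ for $\ell\in I_0$. These
parity constraints are linearly independent by \eqref{eq:exp}. If $I_0$ is not
short, put $X\cap Y=\emptyset$.

Let $|I|=R$. From $|\sin x|\le|x|$, the Cauchy--Schwarz inequality and
$2R$-wise independence,
\[
\PP(I\subseteq I_0)\le
\bigg(\EE_0\prod_{\ell\in I}
\Big(\delta\sum_{j\in P_\ell\cap J}\sigma_j\chi_{w_j}\Big)^2\bigg)^{1/2}
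=\prod_{\ell\in I}\sqrt{|P_\ell\cap J|/M}.
\]
Moreover $\sum_\ell\sqrt{|P_\ell\cap J|/M}\le\sqrt{2kt/M}\le\gamma n/8$. The
expected number of ordered $R$-tuples of distinct elements of $I_0$ is thus at
most $(\gamma n/8)^R$. If $I_0$ is not short, there are at least
$(\gamma n/4)^R$ of them. So this happens with probability at most $2^{-R}$.

Condition on $X\cap Z$ and on the $s_\ell$, with $I_0$ short. By uniqueness of
short representations, the mean of $\chi_{T\cap Y}$ is
$\prod_{\ell\in I}s_\ell$ if $T\cap Y=v_I$ with $I$ short, and $0$ if there is
no such $I$. Given $X\cap Z$ alone, this product has mean
$\prod_{\ell\in I}h_\ell^J$. Together with \eqref{eq:local}, this yields
$|\EE_{\nu_J}\chi_T-\widehat g(T)|\le4\cdot2^{-R}$ for $|T|\le R$ and
$J(T)\subseteq J$. Writing $J^*(S)=\bigcup_{T\subseteq S}J(T)$, we get
\begin{equation}\label{eq:approx}
|\nu_J(S\subseteq X)-g(S)|\le4\cdot2^{-R}
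\qquad\text{if }|S|\le R\text{ and }J^*(S)\subseteq J.
\end{equation}

\emph{Step 5: after a random restriction, $k$ sets involve few signs.}
First,
\begin{equation}\label{eq:closure}
|J^*(W)|\le2|W|\qquad\text{if }|W|\le L/2.
\end{equation}
Indeed, by \eqref{eq:exp}, the short $J$ with $w_J\subseteq W$ have size at
most $|W|$ and are closed under symmetric difference. Each index in their union
$J^*(W)$ therefore belongs to exactly half of them, and \eqref{eq:closure}
follows by averaging their sizes.

Fix $S_1,\dots,S_k$. Let $\xi$ contain each element of $V$ independently with
probability $1/4$. Say that $i$ \emph{survives} if $|S_i|\le R$ and
$S_i\subseteq\xi$, and let $J_\xi$ be the union of the $J^*(S_i)$ over
surviving $i$. For $D\subseteq[k]$ of size $R$, let $W_D$ be the union of the
$S_i$ over surviving $i\in D$. Then $|W_D|\le R^2\le L/2$. The set $W_D$ has at
most $2^R$ possible values, and a value $W$ has probability at most $4^{-|W|}$.
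Hence $\EE_\xi4^{|W_D|}\le2^R$.

For fixed $\xi$ and uniformly random $D$, each index of $J_\xi$ lies in
$J^*(W_D)$ with probability at least $R/k$. By \eqref{eq:closure},
$2\,\EE_D|W_D|\ge R|J_\xi|/k$. Jensen's inequality gives
$\EE_\xi2^{R|J_\xi|/k}\le2^R$, and Markov's inequality gives
\[
\PP(|J_\xi|>2k)\le2^{-R}.
\]
If $|J_\xi|\le2k$, draw $X'$ from $\nu_{J_\xi}$ and put $X=X'\cap\xi$.
Otherwise put $X=\emptyset$. Let $\nu$ be the law of $X$. For each
$S\in\{\emptyset,S_1,\dots,S_k\}$,
\begin{equation}\label{eq:err2}
\big|\nu(S\subseteq X)-4^{-|S|}g(S)\big|\le6\cdot2^{-|S|-R/2}.
\end{equation}
For $|S|\le R$ this follows from \eqref{eq:approx}, which bounds the left side
by $4^{-|S|}\cdot4\cdot2^{-R}+2\min\{4^{-|S|},2^{-R}\}$. For $|S|>R$ the left
side is at most $2\cdot4^{-|S|}$, since $X\subseteq\xi$.

\emph{Step 6: exact realizability.}
Let $Q'$ be a non-negative polynomial whose coefficients are supported on
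$\emptyset,S_1,\dots,S_k$. By \eqref{eq:err2}, Lemma~\ref{lem:coef} and
\eqref{eq:param},
\[
2f[Q']\ge\EE_\nu Q'+\big(1-24(k+1)^32^{-R/2}\big)\EE_0Q'\ge0 .
\]
Thus no hyperplane strictly separates $(f(S_i))_i$ from the vectors
$(\1[S_i\subseteq X])_i$, $X\subseteq V$. It lies in their convex hull, and $f$
is $k$-realizable. As $|V|<d$, Lemma~\ref{lem:transfer} and \eqref{eq:gap} give
an assessment with $\Delta_k=0$ and
\[
\Delta\ge\frac{\delta}{8H}\ge\e^{-O(r)}\sqrt{n/k}.
\]
Since $r=O(1+\ln k/\ln d)$ and $n\ge d/3$, this is the required bound.
\end{proof}

\section{Special cases}\label{sec:special}
\subsection{Algebras and boxes}
A finite algebra with $m$ atoms has breadth $m$: the points in
\eqref{eq:breadth} lie in distinct atoms, and the complements of the atoms
attain this bound. An infinite algebra has arbitrarily large finite
subalgebras, hence infinite breadth. On algebras the constant $1/2$ in
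Theorem~\ref{th:main}\textit{(iii)} is optimal for $k\ge4$.

\begin{corollary}
Let $\E$ be an algebra and $k\ge4$. Then $\Delta_k=0$ implies $\Delta\le1/2$.
If $\E$ is infinite, the supremum of $\Delta$ over assessments with
$\Delta_k=0$ equals $1/2$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}\textit{(i)}, it suffices to prove the bound on finite
subalgebras. Coherence on the events $E,E',E\cap E',E\cup E'$ makes $Bel$
normalized and supermodular. By Shapley's theorem \cite{shapley}, such a
function on a finite algebra is dominated by a probability $P$. The belief
function $\frac12P+\frac12u_\Omega$ agrees with $Bel$ at $\Omega$, and its
value at any other $E$ lies in $[Bel(E)/2,1/2]$. It is therefore within $1/2$
of $Bel$. The second claim follows from Theorem~\ref{th:main}\textit{(iii)}.
\end{proof}

\begin{example}
Let $\E$ consist of $\emptyset$ and the closed boxes in $\Omega=\mathbb R^s$.
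In \eqref{eq:breadth}, each $\omega_i$ must be the unique maximizer or
minimizer of some coordinate among the chosen points, so the breadth is at most
$2s$. The coordinate unit vectors and their opposites attain this value.
Although $\E$ is uncountable, coherence on every $O(s/\varepsilon^2)$ boxes
guarantees a single belief function within $\varepsilon$ on all boxes. This
order is optimal in the range of Corollary~\ref{cor:theta}.
\end{example}

\subsection{Probability and necessity measures}
The two subclasses treated in \cite{pv} behave differently on algebras. An
assessment on an algebra that agrees with some finitely additive probability on
any three events is itself such a probability: test $\Omega$, and
$E,E',E\cup E'$ for disjoint $E,E'$. The same holds for finitely minitive
necessity measures, by testing $\emptyset$, $\Omega$ and $E,E',E\cap E'$. Three
events thus give exact coherence in both subclasses. For belief functions on
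$m$ atoms, even accuracy $1/4$ requires a number of events proportional to $m$.

\section{Conclusions}
The consistency, betting and penalty criteria for belief functions measure
incoherence on a common scale, and subfamilies of $k$ events determine it up to
$O(\sqrt{d/k})$. On every intersection-closed family of large finite breadth,
the largest incoherence that passes all such tests has order
$\min\{1,\sqrt{d/k}\}$, provided $k$ is at most a fixed power of $d$.

For larger $k\le\exp(d^{1/20})$, our bounds differ by a factor
$k^{O(1/\ln d)}$, and we do not know whether this factor is needed. The rate
must change eventually, since on an algebra with $d$ atoms $\Delta_k=\Delta$
for $k\ge2^d$. We leave this transition open.

\end{document}
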